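# OPTIMAL IMPORTANCE SAMPLING FOR ONLINE MATRIX VECTOR MULTIPLICATION AT SUBQUADRATIC COST, WITH APPLICATION TO INFORMATION RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo algorithm for an inner product $a^Tb$ has least variance when index $j$ is sampled with probability proportional to $|a_jb_j|$, but forming these probabilities costs as much as the inner product. We show that when a fixed $n\times n$ floating point matrix $A$ multiplies vectors $b$ that arrive one at a time, exact samples from the optimal probabilities of all rows cost less than the product. They give an unbiased estimate $X$ of $Ab$ with $\mathbf{Var}[X_i]\le\epsilon^2(|A||b|)_i^2$.

If only memory accesses are counted, and an index is prepared offline, then $O(n^{3/2}/\epsilon)$ expected accesses per vector suffice. For $n^{-1/2}\le\epsilon\le\epsilon_0$ this is optimal, up to a factor of the word length, among methods that process the rows separately. If all operations are counted, then a second algorithm takes amortized expected time $n^2/2^{\Omega(\sqrt{\log n})}$, for words of $O(\log n)$ bits and $\epsilon$ as small as $n^{-1/2+o(1)}$. The same algorithms compute exact online $(\min,+)$ products of word-size integers, with $O(n^{3/2})$ accesses or in the same amortized time.

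**Key words.** randomized algorithm, importance sampling, relative accuracy, online matrix vector multiplication, min-plus product, query matching

**AMS subject classifications.** 68W20, 65C05, 68P05, 68Q17, 15B48

## 1. Introduction.

Sampling approximates a sum $a^Tb=\sum_j a_jb_j$ by a few of its terms. The variance is smallest for the probabilities [13]

$$p_j=\frac{|a_jb_j|}{|a|^T|b|}.\tag{1.1}$$

With $c$ samples it is then at most $(|a|^T|b|)^2/c$. For nonnegative vectors this means a small *relative* error, however small the inner product may be.

Eriksson-Bique, Solbrig, Stefanelli, Warkentin, Abbey, and Ipsen [14] set (1.1) aside because of its cost. In their application the document matrix $A$ is known offline and the query $b$ arrives online. They use a single probability vector for all rows, chosen to minimize the expected variance, and they observe low relative accuracy. This leaves open whether offline knowledge of $A$ can deliver the optimal probabilities themselves, for every row, more cheaply than the product $Ab$.

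We show that it can, with no assumption on the sparsity, rank, signs, or scaling of the floating point matrix $A$. For $n\times n$ matrices the results are as follows.

1. With an offline index, $c$ exact samples from (1.1) for every row require reading $O(n^{3/2}\sqrt c)$ words in expectation, the index included (Theorems 3.2 and 3.4). Arithmetic is not counted here. For queries from a distribution, the index is built from sample queries. For arbitrary queries it is found by exhaustive search.
2. A method that processes the rows separately needs $\Omega(n^{3/2}/(\epsilon w))$ reads of $w$-bit words for relative error $\epsilon$, where $n^{-1/2}\le\epsilon\le\epsilon_0$ (Theorem 3.5). Since $c\approx\epsilon^{-2}$, the first result has the optimal dependence on both $n$ and $\epsilon$ within this class.
3. For $O(\log n)$-bit words and $c$ up to $n^{1-o(1)}$, the samples can be drawn in amortized expected *time* $n^2/2^{\Omega(\sqrt{\log n})}$ (Theorem 4.3). The queries may be chosen adaptively, and no offline search is needed.

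Earlier sampling methods bound the error in terms of norms of the factors [12, 13, 14], or in terms of the sum of all scores [10]. The closest predecessors of our results concern *Boolean* matrices. For these, Larsen and Williams [20] obtained amortized time $n^2/2^{\Omega(\sqrt{\log n})}$, and Chakraborty, Kamma, and Larsen [6] obtained $n^{3/2}$ reads up to logarithmic factors. Our estimates reveal the Boolean product, so a time bound $n^{2-\Omega(1)}$ would refute the conjecture of [17].

Splitting a real matrix into Boolean matrices, one per exponent, costs a factor that can be exponential in the word length. The obstacle is that exponents add, so the problem contains the $(\min,+)$ product. Restricted $(\min,+)$ products are known to reduce to the Boolean case [4, 18]. For the general online $(\min,+)$ product, the best earlier method we know of saves a logarithmic factor [5]. We extend both Boolean bounds to it.

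From [6, 20] we take the idea of remembering earlier queries. The new ingredient is to treat each answered query as a bound on almost every element of the matrix. An element must then be read only if the new query sets a record there. Random queries rarely set records. An adversary can set them for a very long time, and we prevent this by extrapolating the bounds.

**Overview.** Section 2 reduces optimal sampling to a selection problem. Section 3 bounds the number of reads, and section 4 the running time. Section 5 treats query matching, and section 6 lists what remains open.

## 2. Inner products.

We recall how to sample from (1.1) without its denominator (section 2.1), and then let all rows of a matrix share the same random numbers (section 2.2).

Throughout, $A$ is $m\times n$ and a word has $w\ge\log_2(mn)$ bits. Each element of $A$ and $b$ is a floating point number that occupies one word. We use only that a nonzero element $\xi$ satisfies $\big|\ln|\xi|\big|\le2^w$.

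A *read* fetches one word of $A$ or of the index. Access to $b$ and to the scratch space of the current query is not a read. *Time* counts all word operations. As in [13, 14], roundoff in the sampling stage is ignored: in this section, real operations and exponential random variables have unit cost. Sections 3 and 4 compute with $O(w)$-bit integers.

### 2.1. The algorithm.

Algorithm 1 is the classical race of exponential clocks; see [9] for its use in estimating sums.

**Algorithm 1. Inner product**

**Input:** vectors $a,b$, integer $c\ge3$
**Output:** approximation $X$ to $a^Tb$

1. If all products $a_jb_j$ vanish, return $0$.
2. Run independent Poisson processes with rates $|a_jb_j|$, $1\le j\le n$.
3. Let $j_1,\dots,j_c$ label the first $c$ arrivals, and let $\Gamma$ be the time of the last of these.
4. Return $X=\frac{c-1}{c\,\Gamma}\sum_{t=1}^c\operatorname{sign}(a_{j_t}b_{j_t})$.

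**Lemma 2.1.** *Let $r=|a|^T|b|>0$. The labels $j_t$ are independent samples from (1.1), and*

$$\mathbf E[X]=a^Tb,\qquad \mathbf{Var}[X]\le\frac{r^2}{c-2}.$$

*There is an absolute constant $\kappa>0$ such that $\mathbf P[|X-a^Tb|>\epsilon r]\le4e^{-\kappa c\epsilon^2}$ for $0<\epsilon\le1$.*

*Proof.* The superposition is a Poisson process of rate $r$. Its labels have law (1.1) and are independent of each other and of the arrival times. Hence $X=rYS$ with independent factors. Here $S$ is an average of $c$ independent signs of mean $\mu=a^Tb/r$, and $Y=(c-1)/(r\Gamma)$, where $r\Gamma$ has the Gamma distribution of shape $c$. Since $\mathbf E[Y]=1$ and $\mathbf E[Y^2]=(c-1)/(c-2)$,

$$\frac{\mathbf{Var}[X]}{r^2}=\frac{\mu^2}{c-2}+\frac{(1-\mu^2)(c-1)}{c(c-2)}\le\frac1{c-2}.$$

Finally, $|YS-\mu|\le|Y-1|+|S-\mu|$. Apply the Chernoff bound to $r\Gamma$ and Hoeffding's inequality to $S$. ∎

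### 2.2. Sharing the clocks.

Let $M$ be a fixed $m\times n$ integer matrix. A *selection query* with parameter $c$ supplies an integer vector $y$. It asks, in each row $i$, for $c$ columns with the smallest values of $M_{ij}+y_j$. The elements of $M$ and $y$ are bounded in magnitude by $W=2^{O(w)}$. The case $c=1$ is the online $(\min,+)$ product.

**Lemma 2.2.** *Let $3\le c<n$. Algorithm 1 can be run on $b$ and every row of $A$ by means of one selection query with parameter $c+1$, on a matrix whose element $M_{ij}$ is a function of $A_{ij}$. The additional expected cost is $O(mc)$ reads and $O(n+mc\log n)$ time.*

*Proof.* Draw independent standard exponential variables $T_1,\dots,T_n$. In row $i$, let process $j$ have its first arrival at $\tau_{ij}=T_j/|A_{ij}b_j|$, and generate later arrivals with fresh random numbers. Each row then has the law required by Algorithm 1. Its first $c$ arrivals come from the $c$ columns with the smallest $\tau_{ij}$. Once these columns are known, a heap produces the arrivals in time $O(c\log n)$.

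Put $P=n^3$, $\Lambda=2^w$, and

$$M_{ij}=\lfloor-P\ln|A_{ij}|\rfloor,\qquad y_j=\lfloor P\ln(T_j/|b_j|)\rfloor .$$

Use the value $6P\Lambda$ instead when $A_{ij}=0$ or $b_j=0$, respectively. If $|\ln T_j|>\Lambda$ for some $j$, set $y=0$ and read all of $A$. This has probability at most $2ne^{-mn}$, so its expected cost is $O(1)$.

Otherwise the nonzero products in a row have smaller sums $M_{ij}+y_j$ than the zero products, and they satisfy

$$P\ln\tau_{ij}-2<M_{ij}+y_j\le P\ln\tau_{ij}.$$

Select the $c+1$ smallest sums in each row. If one of them belongs to a zero product, then all nonzero products of that row have been found. If not, and the two largest selected sums differ by at least $2$, then the first $c$ columns have the smallest $\tau_{ij}$.

In the remaining case, read the whole row. This case requires $|\ln\tau_{ij}-\ln\tau_{ik}|<3/P$ for some $j\ne k$. The density of $\ln T_j$ is at most $1/e$, so its probability is less than $2/n$. ∎

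From now on the sums $M_{ij}+y_j$ within a row are assumed distinct. This is achieved by replacing $M_{ij}$ with $nM_{ij}$ and $y_j$ with $ny_j+j$.

## 3. Minimizing the number of reads.

We describe the index (section 3.1), choose it for random and for arbitrary queries (section 3.2), and prove a lower bound (section 3.3).

### 3.1. The algorithm.

For a query $y$, let $x_i$ be the $c$th smallest sum in row $i$, and define

$$D_y(i,j)=x_i-y_j+1.\tag{3.1}$$

Apart from the $c$ selected positions in each row, $M_{ij}\ge D_y(i,j)$. Thus $m+n$ numbers bound almost the whole matrix from below. Two such bounds can be compared without looking at $M$, as in Fredman's method [16].

Let $\mathcal S$ be a nonempty set of *training queries*. For each of them the index stores $y$, $x$, and the $mc$ selected elements of $M$ with their positions. It occupies $O(|\mathcal S|(n+mc))$ words. It determines the matrix

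$$L_{ij}=\max_{y'\in\mathcal S}D_{y'}(i,j),$$

and $M_{ij}\ge L_{ij}$ at every position that is not stored. Algorithm 2 combines these bounds with a stopping rule of the type in [15].

**Algorithm 2. Selection with an index**

**Input:** query $y$
**Output:** the $c$ smallest sums $M_{ij}+y_j$ in each row, with their columns

1. Read the index.
2. In each row $i$, sort the positions that are not stored by the key $L_{ij}+y_j$.
3. Read these elements in increasing order of key. Stop when the next key exceeds the $c$th smallest sum known in the row, stored elements included.
4. Return the $c$ smallest known sums.

**Lemma 3.1.** *Algorithm 2 is correct, and it reads $M_{ij}$ only if $D_y(i,j)>L_{ij}$.*

*Proof.* The $c$th smallest known sum is never below $x_i$, so all positions with key at most $x_i$ are read. A key never exceeds the corresponding sum. Hence at that point all sums up to $x_i$ are known, and the scan stops. For integers, $L_{ij}+y_j\le x_i$ is equivalent to $L_{ij}<D_y(i,j)$. ∎

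### 3.2. Choosing the training queries.

Abbreviate

$$R=\sqrt{mn(n+mc)}\le n\sqrt m+m\sqrt{nc}.$$

We first assume, in the spirit of [14], that the queries come from a distribution. No independence among their elements is required.

**Theorem 3.2.** *Let $A$ be arbitrary, let $3\le c<n$, and let $b$ have any distribution. From $t$ independent sample queries one can build, in time $O(tmn)$, an index with the following property. For a new independent query, Algorithm 1 can be run on all rows with*

$$O\big(t(n+mc)+mn/t\big)$$

*reads, in expectation over all random choices. For $t=\lceil mn/R\rceil$ this is $O(R+n+mc)$.*

*Proof.* Convert each sample query and the new query to a vector $y$ as in Lemma 2.2, with independent clocks. At a fixed position, the $t+1$ values $D_y(i,j)$ are independent and identically distributed. The last one exceeds all the others with probability at most $1/(t+1)$. Now apply Lemmas 3.1 and 2.2. ∎

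This symmetry argument is familiar from geometric random sampling [8]. To remove the distribution we use a result on committee selection by Jiang, Munagala, and Wang [19]. The matrix positions act as voters, and the queries as candidates. We include a proof along their lines.

**Lemma 3.3.** *Let $\mathcal F$ be a finite nonempty family of real functions on a finite set $V$, and let $t$ be a power of two. There is a nonempty $\mathcal S\subseteq\mathcal F$ with $|\mathcal S|<2t$ such that every $f\in\mathcal F$ exceeds the pointwise maximum of $\mathcal S$ at no more than $9|V|/t$ points.*

*Proof.* Consider a game in which one player chooses $t$ functions, with maximum $h$, and the other chooses $f$. The payoff is the number of points where $f>h$. Against any distribution of $f$, choosing $t$ independent samples from that distribution gives expected payoff at most $|V|/(t+1)$. By the minimax theorem, there is a random $h$ with

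$$\sum_{v\in V}\mathbf P[f(v)>h(v)]\le|V|/t\qquad\text{for all }f\in\mathcal F.$$

Let $\theta(v)$ be the largest number with $\mathbf P[h(v)\ge\theta(v)]\ge3/4$. Then $\mathbf P[h(v)\le\theta(v)]>1/4$, so each $f$ exceeds $\theta$ at no more than $4|V|/t$ points. Some realization of $h$ satisfies $h\ge\theta$ outside a set $V'$ with $|V'|\le|V|/4$. Put its $t$ functions into $\mathcal S$.

Repeat on $V'$ with $t/2$ in place of $t$, and continue through the round with one function. Fewer than $2t$ functions are chosen, and at most $|V|/(4t^2)$ points are left over. The number of points where $f$ exceeds all chosen functions is at most

$$\sum_{l\ge0}\frac{4\cdot4^{-l}|V|}{2^{-l}t}+\frac{|V|}{4t^2}\le\frac{9|V|}{t}.\qquad∎$$

**Theorem 3.4.** *For every $M$ and $1\le c\le n$ there is an index of $O(R)$ words with which every selection query is answered deterministically with $O(R)$ reads.*

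*Consequently, for every $A$ and $0<\epsilon\le1$ there is an index of $O(n\sqrt m+m\sqrt n/\epsilon)$ words such that, for every $b$, an expected number of reads of the same order yields a vector $X$ with*

$$\mathbf E[X]=Ab,\qquad\mathbf{Var}[X_i]\le\epsilon^2(|A||b|)_i^2,\quad1\le i\le m.\tag{3.2}$$

*Proof.* If $mn\le R$, read the whole matrix. Otherwise let $t$ be a power of two within a factor $2$ of $mn/R$. Apply Lemma 3.3 to the finite family of all functions $D_y$. The index has $O(t(n+mc))=O(R)$ words. By Lemma 3.1, at most $9mn/t=O(R)$ further words are read.

For the second statement take $c=\lceil\epsilon^{-2}\rceil+2$. If $c\ge n$, compute $Ab$ exactly. Otherwise apply Lemmas 2.1 and 2.2. ∎

The index is deterministic and each query uses fresh clocks. Therefore (3.2) also holds for queries that depend on earlier answers. The cost grows like $1/\epsilon$, although the number of samples grows like $1/\epsilon^2$.

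### 3.3. A lower bound.

Call a method *row-separate* if it has the following form. Its memory consists of $2^{O(w)}$ words that depend arbitrarily on $A$. A query first reads a fixed block of words, the header. Then each $X_i$ is computed by its own adaptive sequence of reads anywhere in memory. This computation may use $b$, the header, and shared random numbers, but not the words read for other rows.

The methods of section 3.2 are row-separate, with the index as header. So is the method of [14], with the column norms as header.

**Theorem 3.5.** *There is a constant $\epsilon_0>0$ such that the following holds for $n^{-1/2}\le\epsilon\le\epsilon_0$. Suppose a row-separate method satisfies $\mathbf E[(X_i-(Ab)_i)^2]\le\epsilon^2(Ab)_i^2$ for all $i$ and all $A,b$ with elements in $\{0,1\}$. Then it makes $\Omega(m\sqrt n/(\epsilon w))$ expected reads on some such input.*

The proof combines sparse random inputs, as in [3], with Sherstov's use of convex concentration [22]. We need Talagrand's inequality [23]: if $\phi$ is a convex 1-Lipschitz function of independent variables in $[0,1]$, then $\mathbf P[|\phi-\operatorname{med}\phi|\ge u]\le4e^{-u^2/4}$.

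*Proof.* Let $p=2^{-8}/(\epsilon\sqrt n)$, and let $\pi$ be the law of $n$ independent Bernoulli($p$) variables. If $\epsilon_0$ is small, then $p\le1/2$, $p^2n\ge1$, and $pn$ exceeds any prescribed constant.

We first show that *a law $\mu$ on $\{0,1\}^n$ with relative entropy $D(\mu\|\pi)<pn/200$ has a covariance matrix with more than $3n/4$ eigenvalues of size at least $p/64$.*

Suppose not. Let $\Pi$ project onto the span of $d\ge n/4$ eigenvectors with smaller eigenvalues, and put $\phi(a)=\|\Pi(a-\mathbf E_\mu[a])\|_2$. By Markov's inequality, the event $G=\{\phi^2\le dp/32\}$ has $\mu(G)\ge1/2$.

Under $\pi$ we have $\mathbf E[\phi^2]\ge dp/2$, and Talagrand's inequality gives $\mathbf E[(\phi-\operatorname{med}\phi)^2]\le16$. Hence

$$\operatorname{med}\phi-\sqrt{dp/32}\ge\tfrac34\sqrt{dp/2}-4\ge\tfrac14\sqrt{pn},$$

and $\pi(G)\le4e^{-pn/64}$. It follows that

$$D(\mu\|\pi)\ge\mu(G)\ln\frac1{\pi(G)}-\ln2\ge\frac{pn}{128}-2\ln2\ge\frac{pn}{200},$$

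a contradiction.

Now draw $b$ and the rows $a_1,\dots,a_m$ of $A$ independently from $\pi$. All information quantities below are conditioned on the random numbers of the method. Let $H$ be the header, and let $Y_i$ list the addresses and contents read for row $i$. The contents depend only on $A$, and each address depends only on $b$ and on earlier contents. Hence $a_i$ and $b$ remain independent given $(H,Y_i)$.

Suppose that the mutual information $I(a_i,b;H,Y_i)$ is less than $pn/400$. Then with probability at least $1/2$, both conditional laws have relative entropy below $pn/200$. In that case their covariance matrices $C_a,C_b$ each dominate $p/64$ times a projector of rank more than $3n/4$. The ranges of the two projectors intersect in dimension at least $n/2$.

Since $X_i$ is determined by $b,H,Y_i$, its conditional mean square error is at least

$$\mathbf E[b^TC_ab]\ge\operatorname{trace}(C_aC_b)\ge(p/64)^2\,n/2 .$$

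The overall mean square error is therefore at least $2^{-14}p^2n$. But by assumption it is at most

$$\epsilon^2\,\mathbf E[(a_i^Tb)^2]\le2\epsilon^2(p^2n)^2=2^{-15}p^2n.$$

This contradiction shows that, with $q_i$ the expected number of reads for row $i$,

$$pn/400\le I(a_i,b;H,Y_i)\le I(a_i;H)+O(wq_i)+1 .$$

The rows are independent, so $\sum_iI(a_i;H)$ is at most the number of bits in the header. Summing over $i$ completes the proof. ∎

## 4. Reducing the running time.

Algorithm 2 saves reads, but it spends more than $mn$ operations on deciding what to read. We now show how to locate records quickly (section 4.1), and how to learn the bounds from arbitrary queries (sections 4.2 and 4.3).

Let $m=n$ be sufficiently large; a rectangular matrix can be cut into square ones. Put

$$g=\big\lceil2^{\gamma\sqrt{\log_2n}}\,\big\rceil,$$

where $\gamma>0$ is a small absolute constant. Partition the positions into $\lceil n/g\rceil^2$ blocks of size at most $g\times g$.

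### 4.1. Locating records.

The following lemma adapts the polynomial method [1, 24], in the deterministic form of Chan and Williams [7], together with bucketing as in [21]. We use two known results.

* For $0<\beta<1$ one can construct, in time polynomial in $k/\beta$, a multiset $\mathcal R$ of $O((k/\beta)^2)$ subsets of $\{1,\dots,k\}$ such that
$$\chi(z)=\sum_{J\in\mathcal R}\prod_{s\in J}(1-2z_s)$$
satisfies $|\chi(z)|\le\beta|\mathcal R|$ for all nonzero $z\in\{0,1\}^k$ [2]. Note that $\chi(0)=|\mathcal R|$.
* Over a prime field with $O(\log N)$-bit elements, an $N\times N^{0.17}$ matrix can be multiplied by an $N^{0.17}\times N$ matrix in time $N^2(\log N)^{O(1)}$ [11, 24].

**Lemma 4.1.** *Let $k_0,k\le g^7$. Given vectors $u^{rs},v^{rs}$ of $O(w)$-bit integers for $r\le k_0$ and $s\le k$, let*

$$U=\{(i,j):\text{there is an }r\text{ such that }u_i^{rs}>v_j^{rs}\text{ for all }s\}.$$

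*In time $O(n^2/g)$ one can mark at most $|U|+n^2/g^3$ blocks, including every block that meets $U$.*

*Proof.* For each $(r,s)$, sort the $2n$ elements of $u^{rs}$ and $v^{rs}$, placing those of $u^{rs}$ first in case of ties. Cut the list into $B=3g^{17}$ runs of length at most $3n/B$. Let $z_s^r(i,j)=1$ if $u_i^{rs}$ lies in an earlier run than $v_j^{rs}$, and $z_s^r(i,j)=0$ otherwise.

Let $U'$ be the set of positions where the vector $z^r=(z_s^r)_s$ vanishes for some $r$. Then $U\subseteq U'$. At a position in $U'\setminus U$, some pair $u_i^{rs},v_j^{rs}$ lies in a common run. Hence

$$|U'\setminus U|\le g^{14}\cdot3n^2/B=n^2/g^3 .$$

We mark exactly the blocks that meet $U'$.

Take $\beta=1/(3g^9)$. For each block, let $\sigma$ be the sum of $\chi(z^r(i,j))$ over its positions and over $r$. There are at most $g^9$ terms, and those with $z^r\ne0$ contribute at most $|\mathcal R|/3$ in magnitude. Thus the block meets $U'$ if and only if $\sigma>|\mathcal R|/2$. Since $|\sigma|\le g^9|\mathcal R|$, it suffices to compute $\sigma$ modulo $2^\ell$, for some $\ell=O(\log g)$.

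Modulo $2^\ell$, all monomials of $\chi$ of degree at least $\ell$ vanish. Each $z_s^r(i,j)$ is a sum of $B$ products of a function of $i$ and a function of $j$, one product per run. Therefore $\sum_r\chi(z^r(i,j))$ is congruent to a sum of

$$\rho\le g^7(1+g^7B)^\ell=2^{O(\log^2g)}$$

such products. For small $\gamma$ we have $\rho\le(n/g)^{0.17}$.

Summing a product over a block amounts to summing its two factors separately. Hence the values $\sigma$ are congruent to the elements of a product of a $\lceil n/g\rceil\times\rho$ matrix and a $\rho\times\lceil n/g\rceil$ matrix. These matrices can be formed in time $n\rho g^{O(1)}$, with elements in $[0,2^\ell)$. Multiply them modulo an $O(\log n)$-bit prime larger than $\rho4^\ell$. This gives their exact product in time $(n/g)^2(\log n)^{O(1)}=O(n^2/g)$. ∎

### 4.2. The algorithm.

It is not enough to add each expensive query to the training set. An adversary could raise the records by one unit at a time, and the number of expensive queries would then be proportional to $W$. We therefore keep an older copy $L^0$ of the bound $L$, and test new queries against the *extrapolated* bound $2L-L^0$. A query that exceeds this bound more than doubles $L-L^0$. Where the extrapolated bound is false, the gap between $M$ and $L$ has been halved since $L^0$ was saved.

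The state consists of matrices $D_1,\dots,D_k$ of the form (3.1), each stored as two vectors, and an index $k_0\le k$. We also maintain the elementwise maxima

$$L=\max_{s\le k}D_s,\qquad L^0=\max_{r\le k_0}D_r,$$

and the lists

$$E=\{(i,j):M_{ij}<L_{ij}\},\qquad F=\{(i,j):L_{ij}\le M_{ij}<2L_{ij}-L_{ij}^0\}.$$

Initially $k=k_0=1$ and all elements of $D_1$ equal $-W$, so both lists are empty.

**Algorithm 3. Selection with extrapolated bounds**

**Input:** query $y$
**Output:** the $c$ smallest sums $M_{ij}+y_j$ in each row, with their columns

1. Draw $\lceil n/g\rceil$ columns uniformly without replacement. Let $x_i$ be the $c$th smallest sum of row $i$ in these columns. Define, without forming them,
$$D(i,j)=x_i-y_j+1,\qquad Z=\{M<D\},\qquad U=\{D>2L-L^0\}.$$
2. Mark blocks for $U$ by Lemma 4.1.
3. If at most $2n^2/g^3$ blocks are marked, find $Z$ by inspecting the marked blocks, $E$, and $F$.
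4. Otherwise find $Z$ by inspecting all of $M$. If $|Z|\le ncg^2$, then:
   * append $D$ to $D_1,\dots,D_k$ and update $k,L,E,F$;
   * if now $|F|>n^2/g$, *reset*: put $k_0=k$, $L^0=L$, and $F=\emptyset$.
5. Return the $c$ smallest sums in each row of $Z$.

The set $U$ has the form required in step 2. Indeed, $D>2L-L^0$ holds at a position if and only if there is an $r\le k_0$ such that $D+D_r-2D_s>0$ there for all $s\le k$. Each of these inequalities compares a function of $i$ with a function of $j$.

### 4.3. Analysis.

**Lemma 4.2.** *Let $\lambda$ be an integer with $2^\lambda>4W+1$. For every sequence of queries and all random choices, Algorithm 3 appends at most $(\lambda g+1)\lambda g^3$ matrices.*

*Proof.* The elements of $L$ and $L^0$ never decrease, and they stay in $[-W,3W+1]$.

Consider a period in which $L^0$ is fixed. When $D$ is appended, more than $2n^2/g^3$ blocks are marked, so $|U|>n^2/g^3$. At each position of $U$,

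$$D-L^0\ge2(L-L^0)+1 .$$

After $h$ such events at one position, $L-L^0\ge2^h-1$ there, so $h\le\lambda$. Hence at most $\lambda g^3$ matrices are appended during the period.

At a reset, more than $n^2/g$ positions lie in $F$. At each of them,

$$0\le M-L<\tfrac12(M-L^0).$$

The reset therefore replaces the positive integer $M-L^0\le2W$ by less than half its value. Since $M-L^0$ never increases, this happens at most $\lambda$ times per position. Hence there are at most $\lambda g$ resets. ∎

**Theorem 4.3.** *Let $n$ be sufficiently large, $w\le g$, and $1\le c\le n/g^9$. For every $n\times n$ matrix $M$, Algorithm 3 answers any $Q$ selection queries without error in expected total time*

$$O\big(Qn^2/g+g^6n^2\big).\tag{4.1}$$

*The queries may depend on earlier answers.*

*For $3\le c\le n/g^9-1$, the same time suffices to run Algorithm 1 on all rows of an $n\times n$ matrix $A$ for $Q$ vectors $b$. This gives (3.2) with $\epsilon^2=1/(c-2)$.*

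*Proof.* Outside $U\cup E\cup F$ we have $D\le2L-L^0\le M$. Hence step 3 finds all of $Z$, as does step 4. Row $i$ of $Z$ consists of the columns with $M_{ij}+y_j\le x_i$, and there are at least $c$ of them. So the answer is always correct.

We may take $\lambda=O(w)=O(g)$. Lemma 4.2 then gives $k=O(g^6)$, so the condition $k\le g^7$ of Lemma 4.1 is never violated. Each appended matrix adds at most $ncg^2$ positions to $E$. Thus $|E|=O(ncg^8)=O(n^2/g)$. Also $|F|\le n^2/g$ at the start of every query. A query that does not enter step 4 therefore takes time $O(n^2/g)$.

A query that enters step 4 takes time $O(n^2)$. It either appends a matrix, which happens $O(g^6)$ times in all, or it has $|Z|>ncg^2$. Conditioned on the past and on $y$, the expected rank of $x_i$ in its row is

$$\frac{c(n+1)}{\lceil n/g\rceil+1}\le cg .$$

By Markov's inequality, $|Z|>ncg^2$ has probability at most $1/g$. This proves (4.1). The last statement follows from Lemmas 2.1 and 2.2. ∎

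After $Q\ge g^7=n^{o(1)}$ queries, the average cost per query is $n^2/2^{\Omega(\sqrt{\log n})}$.

The case $c=1$ is of independent use. The Viterbi recursion for a hidden Markov model with $n$ states and $Q\le n^{O(1)}$ observations consists of $Q$ adaptive $(\min,+)$ products. If the logarithms of the probabilities are given as $O(\log n)$-bit fixed point numbers, it therefore runs in expected time (4.1). Backurs and Tzamos [4] obtained a saving of this order for models with few distinct transition probabilities.

## 5. Application to information retrieval.

Let the rows of $A$ be normalized documents and $b$ a normalized query, so that $Ab$ is the vector of cosines. Denote the cosines in decreasing order by $s_1\ge\dots\ge s_m$. One accuracy criterion in [14] asks whether the best $k$ documents appear among the $l$ documents with the highest estimates.

**Corollary 5.1.** *Let $0<\epsilon,\delta<1$. Let $X$ be computed by a method of section 3.2 or 4.3, with an admissible sample size $c\ge\kappa^{-1}\epsilon^{-2}\ln(4m/\delta)$. With probability at least $1-\delta$,*

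$$X=(A+\Delta A)b,\qquad|\Delta A|\le\epsilon|A| .$$

*If $A$ and $b$ are nonnegative, then on this event every cosine has relative error at most $\epsilon$. If in addition $k\le l<m$ and $(1+\epsilon)s_{l+1}<(1-\epsilon)s_k$, then the $l$ highest estimates include the best $k$ documents.*

*Proof.* By Lemma 2.1 and a union bound, $X_i-(Ab)_i=\eta_i(|A||b|)_i$ with $|\eta_i|\le\epsilon$ for all $i$. Put $\Delta A_{ij}=\eta_i|A_{ij}|\operatorname{sign}(b_j)$. For nonnegative data, $|A||b|=Ab$. Under the last hypothesis, each of the best $k$ documents has a higher estimate than every document outside the best $l$. ∎

The sample size thus depends on *ratios* of cosines, and not on their absolute size. A single probability vector for all rows cannot achieve this. For $A=I$ and $b$ a constant vector, some column has probability at most $1/n$, and the corresponding estimate in [14] has relative variance at least $(n-1)/c$.

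## 6. Conclusions.

When the matrix is fixed and the vectors arrive online, the optimal sampling probabilities need not be replaced by a cheaper substitute. Exact samples from them yield a componentwise accurate product with $O(n^{3/2}/\epsilon)$ expected reads or, under the conditions of Theorem 4.3, in amortized expected time $n^2/2^{\Omega(\sqrt{\log n})}$.

The two bounds come from different algorithms, and we make no claim of practical speed for either. Algorithm 2 trades reads for arithmetic, and Algorithm 3 relies on fast rectangular matrix multiplication. We do not know whether the index of Theorem 3.4 can be built in polynomial time, or whether the factor $1/\epsilon$ in Theorem 3.5 remains necessary for methods that are not row-separate.
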